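\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\tv}{D_{\operatorname{TV}}}
\newcommand{\edge}{\operatorname{edge}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}

\title{\textbf{From robust tests to learned bets:\\ reductions with optimal dependence on the sample size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When there is no least favorable pair, Huber-robust sequential tests are built by learning a bet from past data. This could be wasteful, since testing is often far easier than learning. We show that for convex nulls under total variation contamination, learning cannot be avoided. A bet is a $[0,1]$-valued function of one observation, and its edge under $Q$ is its mean under $Q$ minus its largest mean under the uncontaminated null. Let $T$ be any level-$\alpha$ test on $n$ observations that is valid under sequentially adaptive $\epsilon$-contamination and has power $\beta$ against $Q$. Suppose that the null is the convex hull of $k$ distributions from which we can sample. We give a polynomial-time algorithm that calls $T$ as a black box, uses $O(n)$ draws from $Q$, and lists a bet of edge at least $\epsilon-\eta$ with probability at least $\beta-\alpha-\delta$. The constant depends only on $\eta$, $\delta$ and $\log k$, and nothing is assumed about $Q$. If $T$ is valid only under i.i.d.\ contamination, then $O(n^2)$ draws suffice, and this order is necessary. Without computational constraints, an adaptively valid test of any dominated convex null yields such a list from the same $n$ observations, for dominated $Q$, with no loss in edge. Two consequences follow. For alternatives of bounded information radius, the sample complexity under adaptive contamination is governed by the logarithm of a covering number. For Gaussian mean testing with an adaptively contaminated null, we find the sharp threshold.
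\end{abstract}

\section{Introduction}

A test can often tell that a model is wrong long before the data reveal how it is wrong. A unit shift in the mean of a $d$-dimensional Gaussian is detectable from about $\sqrt d$ observations, whereas finding a direction correlated with the shift takes about $d$. This paper asks whether tests that tolerate contamination can take such shortcuts.

Let $\mathcal M$ be the set of distributions on a standard Borel space $\Omega$, and write $Pf=\int f\,dP$. Throughout, the null $\cP_0\subset\mathcal M$ is nonempty and convex, $\epsilon\in(0,1)$, and
\[
\cP_0^\epsilon=\{R\in\mathcal M:\tv(R,P)\le\epsilon\text{ for some }P\in\cP_0\}.
\]
The \emph{adaptive contamination model} $\mathcal H_0^{\epsilon,\infty}$ of Saha and Ramdas \cite{SR24} consists of the laws of sequences $X_1,X_2,\dots$ for which $\law(X_t\mid X^{t-1})\in\cP_0^\epsilon$ almost surely for every $t$.

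\begin{definition}
A test $T:\Omega^n\to[0,1]$ is \emph{adaptively $(\epsilon,\alpha)$-valid} if $\E T\le\alpha$ under every law in $\mathcal H_0^{\epsilon,\infty}$. It is \emph{i.i.d.\ $(\epsilon,\alpha)$-valid} if $R^nT\le\alpha$ for every $R\in\cP_0^\epsilon$.
\end{definition}

Sequential tests are covered by letting $T$ indicate rejection by time $n$.

\subsection{The plug-in construction and the question it raises}

For two simple hypotheses, Huber \cite{H65} showed that a clipped likelihood ratio is optimal. Saha and Ramdas \cite{SR24} extend this to composite hypotheses that have a least favorable distribution (LFD) pair. Without such a pair, they estimate the alternative from past data and bet on the next observation with a clipped plug-in ratio. The resulting test is adaptively valid, but it gains evidence only once the estimate has become informative. They leave open the optimality of tractable procedures at fixed $\epsilon$.

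We address the sample size side of that question. Can a robust test of some entirely different form, perhaps even a fast one, reject long before any procedure that first learns a bet? Under adaptive contamination the answer is no, in the sense made precise below.

\subsection{Background on bets, edges and test supermartingales}

A \emph{bet} is a measurable $f:\Omega\to[0,1]$. Its \emph{price} and its \emph{edge} under $Q$ are
\[
s(f)=\sup_{P\in\cP_0}Pf,\qquad \edge(f,Q)=Qf-s(f).
\]
Every $R\in\cP_0^\epsilon$ has $Rf\le s(f)+\epsilon$, so a bet of edge above $\epsilon$ exhibits how $Q$ leaves the contaminated null. A \emph{test supermartingale} is a nonnegative process that starts at one and is a supermartingale under every null law. By Ville's inequality, rejecting when it reaches $1/\alpha$ gives level $\alpha$. The passage from bets to tests is standard.

\begin{proposition}\label{prop:bet}
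Let bets $f_1,\dots,f_L$ be computed from $X^N$, and let $\eta>0$. Then
\[
E_t=\frac1L\sum_{l=1}^L\ \prod_{i=N+1}^t\exp\bigl\{4\eta\,(f_l(X_i)-s(f_l)-\epsilon)-2\eta^2\bigr\}
\]
is a test supermartingale for $\mathcal H_0^{\epsilon,\infty}$. Suppose that the data are i.i.d.\ from $Q$, and condition on a list containing a bet of edge at least $\epsilon+\eta$. Then $\liminf_t t^{-1}\log E_t\ge2\eta^2$ almost surely, and $E_{N+\ell}\ge1/\alpha$ with probability at least $1-\delta$ whenever $\ell\ge8\eta^{-2}\log(L/(\alpha\delta))$.
\end{proposition}
\begin{proof}
The supermartingale property is Hoeffding's lemma. For the good bet each log factor has mean at least $2\eta^2$, so the strong law gives the growth rate. By Hoeffding's inequality, $\ell$ of these log factors sum to at least $\eta^2\ell\ge\log(L/\alpha)$, except with probability $e^{-\ell\eta^2/8}$.
\end{proof}

Our theorems are converses to this proposition.

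\subsection{Related Work}

Robust testing through LFD pairs goes back to \cite{H65,HS73}. After \cite{SR24}, Ram and Ramdas \cite{RR26} constructed e-processes with optimal asymptotic growth for weakly compact nulls. Saha and Ramdas \cite{SR26} gave an efficient, asymptotically instance-optimal test of a total variation (TV) ball on a finite alphabet. These optimality results keep the testing problem fixed. Our concern is the initial sample that must be spent before evidence grows, which dominates in high dimensions.

Robustness is known to remove much of the advantage of testing in particular problems. Examples are tolerant identity testing \cite{VV11}, discrete testing under manipulation \cite{ASZ21}, and Gaussian mean testing \cite{DKS17,N22,CHLLN23}. These are information-theoretic bounds for specific models, and they do not turn a given test into a learner.

The basic tool for that purpose is Yao's hybrid argument \cite{Y82}, which turns a test on $n$ observations into a bet with edge of order $1/n$. Vadhan \cite{V17} and Kothari and Livni \cite{KL18} combine it with boosting to derive classifiers from refutation algorithms. The latter reduction is the closest earlier result that we know. It uses $O(n^3/\eta^2)$ labeled examples and places its tolerance requirement on the alternative, so its hypothesis differs from ours. Blanc and Valiant \cite{BV24} show that subsampling makes an algorithm that is robust to i.i.d.\ contamination robust to adaptive contamination, using $O(n^4\log^2|\Omega|)$ observations.

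Our proofs borrow several ideas. Section~\ref{sec:exact} uses the backward induction of game-theoretic probability \cite{SV19,RRLK22}. Section~\ref{sec:linear} steers a test by estimated conditional expectations, as in online tampering attacks \cite{EMM20}, and controls overfitting by counting transcripts, as in \cite{DFHPRR15}. Section~\ref{sec:iid} uses correlation rounding \cite{RT12} together with the subsampling of \cite{BV24}. The covering upper bound is the construction of Le Cam and Birg\'e \cite{LC73,B83}. Barron \cite{B89} proved a related converse for exponentially consistent tests, and random covers like the one in our proof appear in \cite{BNS13,F17}.

\subsection{Contributions}

Our main results are two polynomial-time reductions, which apply when $\cP_0$ is the convex hull of finitely many samplable distributions. Each takes an arbitrary robust test as a black box and works simultaneously for every alternative against which the test has power. Each recovers the full radius $\epsilon$ as edge, up to any fixed slack. The first needs $O(n)$ observations when the test is adaptively valid (Theorem~\ref{thm:linear}). The second needs $O(n^2)$ when the test is only i.i.d.\ valid (Theorem~\ref{thm:iid}), and no method can lower that order (Proposition~\ref{prop:lower}). Neither bound involves the dimension or size of $\Omega$.

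For dominated convex nulls we also give a reduction that ignores computation and has no loss at all (Theorem~\ref{thm:exact}). It shows that the Le Cam--Birg\'e covering condition is necessary under adaptive contamination when the alternative has bounded information radius (Theorem~\ref{thm:cover}). It also gives a sharp threshold for Gaussian mean testing with a contaminated null (Theorem~\ref{thm:gauss}).

\subsection{Paper outline}

Sections~\ref{sec:exact}--\ref{sec:iid} prove the three reductions, beginning with the simplest. Section~\ref{sec:cons} states the two consequences, and Section~\ref{sec:conc} concludes. The remaining proofs are in Appendix~\ref{app}.

\section{Adaptively valid tests yield bets from the same sample}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $\mu\in\mathcal M$ dominate $\cP_0$, and let $T:\Omega^n\to[0,1]$ be adaptively $(\epsilon,\alpha)$-valid. There are bets $f_t=f_t(x^{t-1};\cdot)$, $t\le n$, jointly measurable and with $\mu$-essential infimum zero, that have the following property. For every process whose conditional laws $Q_t=\law(X_t\mid X^{t-1})$ are dominated by $\mu$,
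\[
\Prob\bigl(\edge(f_t,Q_t)>\epsilon\text{ for some }t\le n\bigr)\ \ge\ \E T(X^n)-\alpha .
\]
\end{theorem}

\begin{proof}
Put $V_n=T$ and
\[
V_{t-1}(x^{t-1})=\sup\Bigl\{\int V_t(x^{t-1},y)\,R(dy):R\in\cP_0^\epsilon,\ R\ll\mu\Bigr\}.
\]
Since $L^1(\mu)$ is separable, the supremum can be restricted to a fixed countable set. Hence $V_{t-1}$ is measurable, and near-maximizers can be selected measurably. Using them at every step defines a law in $\mathcal H_0^{\epsilon,\infty}$, so $V_0\le\alpha$.

Fix $x^{t-1}$. Let $V=V_t(x^{t-1},\cdot)$ have $\mu$-essential infimum $a$ and supremum $b$. For $P\ll\mu$,
\[
\sup\{RV:R\ll\mu,\ \tv(R,P)\le\epsilon\}=\min_{c\in[a,b]}\{P(V\vee c)+\epsilon(b-c)\}.
\]
The left side is at most the right because $V\vee c\in[c,b]$ almost everywhere. For the reverse inequality, let $c$ be an $\epsilon$-quantile of $V$ under $P$. Remove from $P$ the mass $\epsilon$ on which $V$ is lowest, add $\epsilon\mu(\cdot\mid V>b-\zeta)$, and let $\zeta\downarrow0$.

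The expression in braces is affine in $P$, and convex and continuous in $c$. As $\cP_0$ is convex, Sion's minimax theorem gives
\[
V_{t-1}(x^{t-1})=\min_{c\in[a,b]}\Bigl\{\sup_{P\in\cP_0}P(V\vee c)+\epsilon(b-c)\Bigr\}.
\]
Let $c$ be the smallest minimizer, which is measurable in $x^{t-1}$. Set $f_t=\min\{1,(V-c)_+/(b-c)\}$, or $f_t=0$ if $c=b$. Its essential infimum is zero because $c\ge a$. Moreover $V\vee c=c+(b-c)f_t$ almost everywhere, and so
\[
V_t-V_{t-1}\le(b-c)\bigl(f_t-s(f_t)-\epsilon\bigr)\qquad\mu\text{-a.e.}
\]
Let $\sigma$ be the first $t$ with $\edge(f_t,Q_t)>\epsilon$. The event $\{\sigma>t\}$ is determined by $X^{t-1}$, so $V_{t\wedge(\sigma-1)}$ is a nonnegative supermartingale. Therefore $\E[T\mathbf 1\{\sigma>n\}]\le V_0\le\alpha$, which gives the claim.
\end{proof}

\begin{remark}
Take $Q_t=Q\ll\mu$ and apply Proposition~\ref{prop:bet} at radius $\epsilon-\eta$. Whenever $T$ has power $\beta$ against $Q$, a procedure that trains and then bets has power at least $\beta-\alpha-\delta$ by time $n+O(\eta^{-2}\log(n/(\alpha\delta)))$.
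\end{remark}

\section{A polynomial-time reduction with linear sample size}\label{sec:linear}

The backward induction above cannot in general be carried out efficiently. From now until Section~\ref{sec:cons}, let
\[
\cP_0=\operatorname{conv}\{P_1,\dots,P_k\},
\]
where we can sample from each $P_j$. The case $k=1$ is a simple null, and no domination is assumed. By the minimax theorem, $R\in\cP_0^\epsilon$ if and only if every bet has edge at most $\epsilon$ under $R$. Thus $\cP_0^\epsilon$ is closed under arbitrary mixtures.

The test may be randomized: given $x$ and a seed $\omega$, an oracle returns $T(x;\omega)\in[0,1]$, whose mean over $\omega$ is $T(x)$. Oracle calls, draws and arithmetic operations have unit cost.

\begin{theorem}\label{thm:linear}
Let $0<\eta<\epsilon<1$ and $\delta\in(0,1)$. Given an oracle for $T:\Omega^n\to[0,1]$, samplers for $P_1,\dots,P_k$, and
\[
N=O\Bigl(\bigl(n+\eta^{-2}\log(2/\delta)\bigr)\,\eta^{-2}\log(2k/\eta)\Bigr)
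\]
i.i.d.\ draws from an unknown $Q$, Algorithm~\ref{alg} outputs a list of bets. Its running time, and the time to evaluate each bet, are polynomial in $n,k,1/\eta,1/\delta$. If $T$ is adaptively $(\epsilon,\alpha)$-valid, then for every $Q\in\mathcal M$,
\[
\Prob\bigl(\text{some listed }f\text{ has }\edge(f,Q)\ge\epsilon-\eta\bigr)\ \ge\ Q^nT-\alpha-\delta .
\]
\end{theorem}

\subsection{The algorithm}

The algorithm plays the adversary. It starts with $T$ evaluated on real data, and tries to replace the arguments one at a time by contaminated null points without lowering the rejection probability. Validity says that it must get stuck, and the place where it gets stuck supplies a bet.

The difficulty is that one argument may move the rejection probability by only $1/n$, and the same data are reused throughout. We handle the first issue by comparing ranks, which do not depend on scale. We handle the second by discarding a block of data in each round, large enough to outweigh the few bits that the round leaks.

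Set $\kappa=\eta/6$, and let $m$ be the least positive integer with
\begin{equation}\label{eq:m}
m\kappa^2\ge8\log\bigl(8e(k+1)^2m\bigr).
\end{equation}
Then $m=O(\eta^{-2}\log(2k/\eta))$. Put
\begin{gather*}
L=n+\lceil\kappa^{-2}\log(5/\delta)\rceil,\qquad S=n+L,\qquad N=Sm+n,\\
M_0=\lceil\kappa^{-2}\log(10S/\delta)\rceil,\qquad M=\lceil50n^2\delta^{-2}\log(2(k+1)m)\rceil .
\end{gather*}
Call the data $Y_1,\dots,Y_N$. A \emph{state} consists of a prefix $x\in\Omega^t$ and a \emph{pool} $\cJ\subset[N]$. For $t<n$, a \emph{trial} at this state does the following with fresh randomness.

\begin{enumerate}[label=(\roman*)]
\item Draw a uniform $m$-subset $B\subset\cJ$, called the block, and independent $U_{j,i}\sim P_j$ for $j\le k$ and $i\le m$. Let $\hat Q$ and $\hat P_j$ be the empirical distributions of $(Y_i)_{i\in B}$ and $(U_{j,i})_{i\le m}$. We refer to these $k+1$ samples as rows.
\item Draw $M$ independent uniform $n$-tuples of distinct indices from $\cJ\setminus B$, and seeds $\omega_1,\dots,\omega_M$. Let $Y^{(l)}$ be the data at the first $n-t-1$ indices of the $l$-th tuple. Define
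\begin{equation}\label{eq:g}
g(y)=\frac1M\sum_{l=1}^MT(x,y,Y^{(l)};\omega_l).
\end{equation}
\item Solve the zero-sum game with payoff $(\hat Q-\hat P_j)\{g\ge g(Y_i)\}$, in which $i\in B$ maximizes and $j\le k$ minimizes. Its value $D$ lies in $[0,1]$, since the lowest threshold has $\hat Q$-probability one. Let $\lambda$ and $w$ be optimal mixed strategies. Put $f=\sum_{i\in B}\lambda_i\mathbf 1\{g\ge g(Y_i)\}$ and $\hat P_w=\sum_jw_j\hat P_j$. Then
\begin{align}
\hat Qf-\hat P_jf&\ge D&&\text{for all }j\le k,\label{eq:primal}\\
\hat Q\{g\ge g(Y_i)\}&\le\hat P_w\{g\ge g(Y_i)\}+D&&\text{for all }i\in B.\label{eq:dual}
\end{align}
\item Draw $J\sim w$ and an independent uniform $I\in[m]$. If $U_{J,I}$ falls in the mass $D$ of $\hat P_w$ on which $g$ is lowest, randomizing at the boundary, let $y^\star$ maximize $g$ over $(Y_i)_{i\in B}$. Otherwise let $y^\star=U_{J,I}$.
\end{enumerate}

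\begin{algorithm}[h]
\caption{Extracting bets from a robust test}\label{alg}
\begin{algorithmic}[1]
\State Start with an empty prefix $x$, an empty list, and $\cJ=[N]$
\While{$x$ has fewer than $n$ points and the list has fewer than $L$ bets}
\State Run $M_0$ pilot trials, and let $\bar D$ be the average of their values
\State Run one more trial, the real trial, obtaining $(B,D,f,y^\star)$
\State Remove $B$ from $\cJ$
\If{$\bar D\le\epsilon-2\kappa$}
\State Append $y^\star$ to $x$ \Comment{an extension round}
\Else
\State Add $f$ to the list \Comment{a recording round}
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

There are fewer than $S$ rounds, so the pool always has at least $n+m$ indices and the running time is polynomial. The type of a round is fixed by the pilots before the real trial is drawn.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The \emph{history} at round $r$ consists of all the data and all the randomness used before the real trial of that round. Let $D_r$ be the value of that trial, and $d_r$ its conditional mean given the history. Let $G$ be the event that $|\bar D-d_r|\le\kappa$ in every round. By Hoeffding's inequality, $\Prob(G^c)\le2Se^{-2M_0\kappa^2}\le\delta/5$.

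\textbf{Step 1: the rejection probability is preserved.}
At a state $(x,\cJ)$ with $x\in\Omega^t$, let $F$ be the average of $T(x,Y_{i_1},\dots,Y_{i_{n-t}})$ over tuples of distinct indices in $\cJ$. Initially $\E F=Q^nT$. A recording round deletes a uniform block from the pool, so it preserves $F$ in conditional expectation.

In an extension round, let $\bar g$ be the mean of \eqref{eq:g} over the tuples and seeds. The new value of $F$ is $\bar g(y^\star)$. Since $B$ is uniform, the conditional mean of $\hat Q\bar g$ given the history is the old value of $F$.

Let $\rho$ be the law of $y^\star$ given (i)--(iii). For $i\in B$, \eqref{eq:dual} gives
\[
\rho\{g\ge g(Y_i)\}=\min\bigl\{1,\hat P_w\{g\ge g(Y_i)\}+D\bigr\}\ge\hat Q\{g\ge g(Y_i)\}.
\]
Thus $g$ is stochastically larger under $\rho$ than under $\hat Q$, and $\rho g\ge\hat Qg$. Both measures are supported on the $(k+1)m$ points drawn in (i). By Hoeffding's lemma, the expected maximum of $|g-\bar g|$ over these points is at most $\sqrt{\log(2(k+1)m)/(2M)}\le\delta/(10n)$. So each extension lowers $F$ by at most $\delta/(5n)$ in conditional expectation, and at termination
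\begin{equation}\label{eq:F}
\E F\ge Q^nT-\delta/5 .
\end{equation}

\textbf{Step 2: the prefix is a contaminated null sequence.}
Define $\tilde X_1,\dots,\tilde X_n$ as follows. Copy the appended points until the algorithm halts or is about to run the real trial of an extension round with $d_r>\epsilon-\kappa$. From then on, use fresh draws from $P_1$.

Condition on the history at a copied round. Then $y^\star\ne U_{J,I}$ with probability at most $d_r\le\epsilon-\kappa$. Let $q_j=\Prob(J=j)$. Given $J=j$, row $j$ has density at most $1/q_j$ with respect to $P_j^m$, and $I$ remains uniform and independent of it. Superadditivity and convexity of relative entropy give
\[
\kl\bigl(\law(U_{j,I}\mid J=j),P_j\bigr)\le m^{-1}\log(1/q_j).
\]
By the inequalities of Pinsker and Jensen, $\law(U_{J,I})$ is within $\sqrt{\log k/(2m)}\le\kappa$ of $\sum_jq_jP_j$ in TV. Hence the conditional law of $y^\star$ lies in $\cP_0^\epsilon$. Closure under mixtures shows that $\law(\tilde X_t\mid\tilde X^{t-1})\in\cP_0^\epsilon$ for every $t$.

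On $G$, every extension round has $d_r\le\epsilon-\kappa$. So on $G$, either the list fills up or the final $F$ equals $T(\tilde X^n)$. With \eqref{eq:F}, this yields
\begin{equation}\label{eq:full}
\Prob(G\text{ holds and the list has }L\text{ bets})\ge Q^nT-\E T(\tilde X^n)-2\delta/5 .
\end{equation}

\textbf{Step 3: the blocks are not overfitted.}
For the real trial of round $r$, define
\[
\Delta_r=\sup_{u\in\mathbb R}\max\Bigl\{|(\hat Q-Q)\{g\ge u\}|,\ \max_{j\le k}|(\hat P_j-P_j)\{g\ge u\}|\Bigr\}.
\]
We claim that
\begin{equation}\label{eq:overfit}
\Prob\Bigl(\sum_r\Delta_r>\kappa S/2\Bigr)\le e^{-S}\le\delta/5 .
\end{equation}
Generate the randomness of parts (i) and (ii) of the real trials in advance. Permute the data uniformly, and let the $r$-th segment of length $m$ be the block of round $r$, for $r\le S$. For each $r$, independently draw the null rows, the seeds, and the tuples of positions lying after that segment. This leaves the law of the run unchanged, and the permuted data are i.i.d.\ from $Q$.

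A \emph{transcript} $c=(c_1,\dots,c_S)$ names, for each round, either nothing or one of its $(k+1)m$ points. There are at most $(2(k+1)m)^S$ transcripts. Fix one. Define $g_r^c$ by \eqref{eq:g}, taking as prefix the points named by $c_1,\dots,c_{r-1}$, and set $g_r^c=0$ if these number $n$ or more. Define $\Delta_r^c$ from $g_r^c$ as above. If $c$ names the points that the algorithm appends, then $\Delta_r=\Delta^c_r$ in every executed round.

With $c$ fixed, condition on all tuples, all seeds, all named points, and all data and null points that come after round $r$. This determines $g_r^c$, and it determines $\Delta^c_{r'}$ for every $r'>r$. The unnamed points of round $r$ are still independent with their original laws.

Replace the named point of round $r$, if there is one, by an independent copy. This changes $\Delta_r^c$ by at most $1/m$. After the replacement, the discrepancy $Z$ of each row obeys the Dvoretzky--Kiefer--Wolfowitz inequality $\Prob(Z>z)\le2e^{-2mz^2}$ \cite{M90}, so $\E e^{mZ^2}\le3$. Since $m\ge4$, the conditional mean of $\exp\{m(\Delta^c_r)^2/2\}$ is at most $3(k+1)e^{1/m}\le4(k+1)$. Integrating out rounds $1,2,\dots,S$ in this order gives
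\[
\E\exp\Bigl\{\frac m2\sum_{r\le S}(\Delta_r^c)^2\Bigr\}\le(4(k+1))^S .
\]
By Markov's inequality, a union bound and \eqref{eq:m},
\[
\Prob\Bigl(\sum_{r\le S}(\Delta_r^c)^2>\kappa^2S/4\text{ for some }c\Bigr)\le\bigl(8(k+1)^2m\,e^{-m\kappa^2/8}\bigr)^S\le e^{-S}.
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:overfit}.

\textbf{Step 4: a full list contains a good bet.}
The differences $D_r-d_r$ over successive recording rounds, padded with zeros after the algorithm halts, form $L$ martingale differences. Each has conditional range at most one. By the Azuma--Hoeffding inequality, their sum is at least $-\kappa L$ except with probability $e^{-2\kappa^2L}\le\delta/5$.

On $G$, every recording round has $d_r>\epsilon-3\kappa$. The bet $f_r$ is a mixture of indicators of upper level sets of $g$, so \eqref{eq:primal} gives $\edge(f_r,Q)\ge D_r-2\Delta_r$. Consider the event in \eqref{eq:full}, and remove the two exceptional events just described. Since $S\le2L$, the average edge in the list is then at least
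\[
\epsilon-3\kappa-\kappa-\kappa S/L\ge\epsilon-\eta .
\]
We have proved, for every test $T$ whether valid or not, that
\begin{equation}\label{eq:master}
\Prob\bigl(\text{some listed }f\text{ has }\edge(f,Q)\ge\epsilon-\eta\bigr)\ge Q^nT-\E T(\tilde X^n)-\delta .
\end{equation}
If $T$ is adaptively valid, then $\E T(\tilde X^n)\le\alpha$ by Step 2.
\end{proof}

\begin{remark}
To obtain a single bet, estimate all edges from $O(\eta^{-2}\log(kL/\delta))$ new draws from $Q$ and from each $P_j$, and keep the best. This costs a further $\eta$ in edge and $\delta$ in probability.
\end{remark}

\begin{remark}
Let an observation be a feature $Z$ with a label $Y\in\{\pm1\}$. Suppose that $Z$ has the same samplable law under the null and under $Q$, and that $Y$ is an independent fair sign under the null. Then the TV distance from $Q$ to the null is the Bayes accuracy minus $1/2$. Given a bet $f$, predict $+1$ with probability $(1+f(z,1)-f(z,-1))/2$. This rule has accuracy $1/2+\edge(f,Q)$. So an efficient, adaptively valid test certifying that accuracy $1/2+\epsilon$ is attainable yields an efficient classifier of accuracy $1/2+\epsilon-\eta$ from $O(n)$ examples. Without robustness, estimating the attainable accuracy can be much cheaper than attaining it \cite{KV18}.
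\end{remark}

\section{Tests that are valid only under i.i.d.\ contamination}\label{sec:iid}

In the classical TV model, the contaminated distribution does not change with time. Such tests also yield bets, at a higher price.

\begin{theorem}\label{thm:iid}
Theorem~\ref{thm:linear} holds for tests that are only i.i.d.\ $(\epsilon,\alpha)$-valid, with a different polynomial-time algorithm and with $N\le Cn^2$. Here $C$ is polynomial in $\log(2k)$, $1/\eta$ and $1/\delta$.
\end{theorem}

\begin{proof}
Let $m$ be given by \eqref{eq:m} with $\kappa=\eta/12$. Put $\gamma=\delta/4$ and
\[
b=\log(2(k+1)m),\qquad \ell=n\lceil2bn/\gamma^2\rceil,\qquad n'=\Bigl\lceil16\ell\Bigl(\frac b{\eta^2\gamma^2}+\frac{m^2}\eta\Bigr)\Bigr\rceil .
\]
Let $T'$ be the randomized test on $n'$ observations that applies $T$ to a uniform $n$-tuple of distinct coordinates. Then $Q^{n'}T'=Q^nT$. Run Algorithm~\ref{alg} on $T'$ with parameters $(\epsilon-\eta/2,\eta/2,\delta/2)$ in place of $(\epsilon,\eta,\delta)$. The sample size is as claimed, and by \eqref{eq:master} it suffices to prove
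\begin{equation}\label{eq:goal}
\E T'(\tilde X^{n'})\le\alpha+2\gamma .
\end{equation}
We do not claim that $T'$ is adaptively valid. We use instead that each $\tilde X_t$ is selected from only $(k+1)m$ candidates.

\textbf{Step 1: a representation of $\tilde X$.}
In advance, draw uniformly $n'$ disjoint blocks for the extension rounds and $L$ more for the recording rounds, each in random order and with its own null rows. Given the history, the unused blocks are uniformly distributed within the pool. Since the type of a round is decided before its real trial, the run has the correct law.

Let $W_t$ be the array of $(k+1)m$ points reserved for the $t$-th extension. The arrays $W_1,\dots,W_{n'}$ are i.i.d. Each $\tilde X_t$ is the entry of $W_t$ at some random position $c_t$, where we take the first draw from $P_1$ once copying has stopped.

For every fixed $A\subset[n']$ with $|A|\le\ell$ and every $t\notin A$, we claim that
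\begin{equation}\label{eq:cond}
\law(\tilde X_t\mid W_A,\tilde X^{t-1})\in\cP_0^{\epsilon-\eta/4}.
\end{equation}
Condition further on the blocks indexed by $A$, and on the history up to the real trial of the $t$-th extension or the end of copying, whichever comes first. If copying has ended, the law is $P_1$. Otherwise the only change from Step 2 of the previous proof is that the block is conditioned to avoid at most $\ell m$ indices. The pool has at least $n'$ indices, so this changes the law by at most $\ell m^2/n'\le\eta/4$ in TV. Without this conditioning the law lies in $\cP_0^{\epsilon-\eta/2}$. Closure under mixtures proves \eqref{eq:cond}.

\textbf{Step 2: a subsample is nearly a mixture of i.i.d.\ sequences.}
Let $\pi$ be an independent uniform permutation of $[n']$, and put $O_i=(\pi_i,W_{\pi_i},c_{\pi_i})$. This sequence is exchangeable. Let $\nu$ be the product of the uniform law on $[n']$, the law of $W_1$, and the uniform law on positions. For $i\le n'/2$, the density of $O^i$ with respect to $\nu^i$ is at most $2^i((k+1)m)^i=e^{bi}$. Define
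\[
a_i=\E\,\kl\bigl(\law(O_{i+1}\mid O^i),\nu\bigr)\ge0 .
\]
Exchangeability and convexity make $a_i$ nondecreasing. The chain rule gives $\sum_{i<2\ell}a_i\le2\ell b$, and hence $a_\ell\le2b$. Therefore some $j\in\{0,n,\dots,\ell-n\}$ has $a_{j+n}-a_j\le2bn/\ell\le\gamma^2/n$. For this $j$,
\[
\E\,\kl\bigl(\law(O_{j+1},\dots,O_{j+n}\mid O^j),\ \law(O_{j+1}\mid O^j)^n\bigr)=\sum_{i=0}^{n-1}(a_{j+i}-a_j)\le\gamma^2 .
\]
Let $R=\law(\tilde X_{\pi_{j+1}}\mid O^j)$. By Pinsker's inequality,
\begin{equation}\label{eq:mix}
\E T'(\tilde X^{n'})=\E T(\tilde X_{\pi_{j+1}},\dots,\tilde X_{\pi_{j+n}})\le\E[R^nT]+\gamma .
\end{equation}

\textbf{Step 3: $R$ usually lies in the contaminated null.}
Condition on $\pi_1,\dots,\pi_j$, and let $A$ be the set of these indices. Then $O^j$ carries the same information as $(W_A,c_A)$. For $t\notin A$, let $Z_t=(\tilde X_i:i<t,\ i\notin A)$ and
\[
\rho_t=\law(\tilde X_t\mid W_A,c_A,Z_t),\qquad\rho_t'=\law(\tilde X_t\mid W_A,Z_t).
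\]
By the chain rule, $\sum_{t\notin A}\E\,\kl(\rho_t,\rho_t')$ is the mutual information between $c_A$ and $(\tilde X_t)_{t\notin A}$ given $W_A$. It is therefore at most $jb$.

Now $R$ is the average of $\E[\rho_t\mid W_A,c_A]$ over $t\notin A$. Let $R'$ be the same average with $\rho'_t$ in place of $\rho_t$. By \eqref{eq:cond} and closure under mixtures, $R'\in\cP_0^{\epsilon-\eta/4}$. The inequalities of Pinsker and Jensen give
\[
\E\,\tv(R,R')\le\sqrt{\frac{jb}{2(n'-j)}}\le\sqrt{\frac{\ell b}{n'}}\le\frac{\eta\gamma}4 .
\]
So $R\in\cP_0^\epsilon$ with probability at least $1-\gamma$, and then $R^nT\le\alpha$. Together with \eqref{eq:mix}, this proves \eqref{eq:goal}.
\end{proof}

The exponent two cannot be lowered, even with unlimited computation. The example is a version of Paninski's construction \cite{P08}; a similar collision argument appears in \cite{BV24}.

\begin{proposition}\label{prop:lower}
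Fix $\epsilon\in(0,1/4]$ and $\alpha\in(0,1)$. For all large $d$ there are a simple null, a family $\{Q_\theta\}$, and an i.i.d.\ $(\epsilon,\alpha)$-valid test on $O(\sqrt d)$ observations with power one against every $Q_\theta$, such that the following holds. For any procedure that lists $L$ bets from at most $\epsilon d/2$ draws, there is a $\theta$ under which it lists a bet of edge at least $\epsilon/2$ with probability at most $Le^{-\epsilon^2d/8}$.
\end{proposition}

\section{Sample complexity under adaptive contamination}\label{sec:cons}

\subsection{Covering the alternative is necessary}

Return to a general convex null, and let both hypotheses be contaminated. Let $n^*(\epsilon)$ be the least $n$ for which some adaptively $(\epsilon,1/4)$-valid test has power at least $3/4$ against every process whose conditional laws all lie within TV distance $\epsilon$ of one fixed $P\in\cP_1$.

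Let $\mathsf N(u)$ be the least number of bets such that every $P\in\cP_1$ gives one of them edge at least $u$. Each bet serves a convex set of alternatives at TV distance at least $u$ from the null. Without contamination, such a cover is sufficient for testing but far from necessary, as the Gaussian example in the introduction shows.

\begin{theorem}\label{thm:cover}
Suppose that $\mu\in\mathcal M$ dominates $\cP_0$ and that $K=\sup_{P\in\cP_1}\kl(P,\mu)<\infty$. There is a universal $c>0$ such that, for $0<\eta<\epsilon<1/2$,
\[
\frac{c\,\log\mathsf N(2\epsilon-\eta)}{K+1}-\frac1\eta\ \le\ n^*(\epsilon)\ \le\ \Bigl\lceil\frac{2}{\eta^2}\log\bigl(4\,\mathsf N(2\epsilon+\eta)\bigr)\Bigr\rceil .
\]
\end{theorem}

\subsection{A sharp threshold for Gaussian mean testing}

Because Theorem~\ref{thm:exact} has no loss, it determines leading constants. Here the null is contaminated, and power is measured at uncontaminated alternatives.

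\begin{theorem}\label{thm:gauss}
Let $\cP_0=\{N(0,I_d)\}$. Fix $\alpha,\epsilon\in(0,1)$ and $\rho>z_\epsilon:=2\Phi^{-1}((1+\epsilon)/2)$, and put
\[
\tau^*=\frac{z_\epsilon^2}{\rho^2(\rho^2-z_\epsilon^2)} .
\]
Let $d\to\infty$ with $n/d\to\tau\in(0,\infty)$. The maximin power of adaptively $(\epsilon,\alpha)$-valid tests against $\{N(\theta,I_d)^n:\|\theta\|\ge\rho\}$ tends to $\alpha$ if $\tau<\tau^*$, and to $1$ if $\tau>\tau^*$.
\end{theorem}

As $\epsilon\to0$, we have $\tau^*\sim2\pi\epsilon^2/\rho^4$. Against an adversary who sees the whole sample and corrupts both hypotheses, the order $d\epsilon^2/\rho^4$ was known up to logarithmic factors \cite{N22,CHLLN23}.

\section{Conclusion}\label{sec:conc}

For dominated convex nulls under adaptive TV contamination, learning a bet and then playing it matches the sample size of any test, up to an additive logarithmic term and a slack in radius and power. For nulls generated by finitely many samplable distributions, the bet can be learned in polynomial time from a constant factor more data. Under i.i.d.\ contamination, the worst-case cost is quadratic.

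Three limitations remain. The constants in the efficient reductions grow polynomially in $1/\eta$, so they deteriorate as $\epsilon\to0$. We do not know whether $(1+o(1))n$ observations suffice in polynomial time. Finally, our adversary removes mass as well as adding it, so the results do not cover tests that are valid only for gross-error neighborhoods.

\appendix
\section{Mathematical details}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the null be uniform on $[d]\times\{0,1\}$. For $\theta\in\{0,1\}^d$, let $Q_\theta$ be uniform on $\{(i,\theta_i):i\le d\}$. Reject when no index $i$ is observed with both labels. The power is one.

If $R$ is within $1/4$ of the null, fewer than $2d/3$ points have $R$-mass below $1/(8d)$. So at least $d/3$ indices have mass at least $1/(8d)$ on both labels. Take $n=\lceil C\sqrt d\rceil$. In a sample of Poisson$(n/2)$ size, these indices show both labels independently, each with probability at least $(n/(32d))^2$. Hence
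\[
R^nT\le e^{-C^2/3072}+\Prob(\mathrm{Poisson}(n/2)>n)\le\alpha
\]
for a suitable $C=C(\alpha)$ and large $d$.

Now let $\theta$ be uniform. For any bet,
\[
\edge(f,Q_\theta)=\frac1{2d}\sum_{i=1}^d\bigl(f(i,\theta_i)-f(i,1-\theta_i)\bigr).
\]
The observed indices contribute at most $\epsilon/4$. Given the data and the list, the other terms are independent and symmetric. By Hoeffding's inequality, they contribute $\epsilon/4$ or more with probability at most $e^{-\epsilon^2d/8}$. Take a union bound over the list, and then choose a $\theta$ no better than average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
For the upper bound, take a smallest cover at $u=2\epsilon+\eta$. Reject if some bet in it has sample mean at least $s(f)+\epsilon+\eta/2$. Under the null, all conditional means are at most $s(f)+\epsilon$. Under the alternative, one bet has all conditional means at least $s(f)+\epsilon+\eta$. By the Azuma--Hoeffding inequality, both errors are at most $\mathsf N(u)e^{-n\eta^2/2}\le1/4$.

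For the lower bound, let $n=n^*(\epsilon)<\infty$, and take the bets $f_t$ that Theorem~\ref{thm:exact} provides for an optimal test. Put $\zeta=1/\lceil2/\eta\rceil$ and $H_t=\mu(\cdot\mid f_t\le\zeta)$. This is well defined because $f_t$ has essential infimum zero.

\emph{A contaminated alternative.} Fix $P\in\cP_1$. Form $Q_t$ from $P$ by removing the mass $\epsilon$ on which $f_t$ is highest and adding $\epsilon H_t$. If $u_t$ is the cutoff, then
\[
Q_tf_t\le P(f_t\wedge u_t)-\epsilon u_t+\epsilon\zeta .
\]
Under the process with these conditional laws, Theorem~\ref{thm:exact} gives, with probability at least $1/2$, a time $t$ at which
\[
P(f_t\wedge u_t)-s(f_t)>\epsilon u_t+\epsilon-\epsilon\zeta .
\]
Choose $v\in\{\zeta,2\zeta,\dots,1\}$ with $u_t\le v\le u_t+\zeta$, and put $\phi_{t,v}=(f_t\wedge v)/v$. Then
\[
\edge(\phi_{t,v},P)>\epsilon+\epsilon(1-2\zeta)/v\ge2\epsilon-\eta/2 .
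\]

\emph{A change of measure.} The reference process with conditional laws $(1-\epsilon)\mu+\epsilon H_t$ does not depend on $P$. Write $p=dP/d\mu$, so that $\int p\log_+p\,d\mu\le K+1$. The part of $P$ that is kept has normalized density at most $2p$. By joint convexity,
\[
\kl\bigl(Q_t,(1-\epsilon)\mu+\epsilon H_t\bigr)\le\int p\log_+(2p)\,d\mu\le K+2 .
\]
By the chain rule and data processing, an event of probability at least $1/2$ under the first process has reference probability at least $e^{-2n(K+2)}/4$. Run the reference process and choose $(t,v)$ uniformly. This gives a random bet $\phi$ such that, for every $P\in\cP_1$,
\[
\Prob\bigl(\edge(\phi,P)\ge2\epsilon-\eta/2\bigr)\ge q:=\zeta e^{-2n(K+2)}/(4n).
\]

\emph{From a random bet to a cover.} Let $\log\Lambda=4(K+1)/\eta$ and $\tilde p=p\mathbf 1\{p\le\Lambda\}$. Then $\int(p-\tilde p)\,d\mu\le\eta/4$ and $\|\tilde p\|_{L^2(\mu)}\le\sqrt\Lambda$. Let $\psi$ equal $0$ below $2\epsilon-\eta$, equal $1$ above $2\epsilon-3\eta/4$, and be linear in between. Put $\psi_P(\phi)=\psi(\int\tilde p\phi\,d\mu-s(\phi))$, so that $\E\psi_P(\phi)\ge q$.

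Take independent copies $\phi_1,\dots,\phi_J$ and independent fair signs $\xi_i$. Symmetrization, the Rademacher contraction inequality and Cauchy--Schwarz give
\[
\E\sup_{P\in\cP_1}\Bigl\{\E\psi_P(\phi)-\frac1J\sum_i\psi_P(\phi_i)\Bigr\}\le\frac{8\sqrt\Lambda}\eta\,\E\Bigl\|\frac1J\sum_i\xi_i\phi_i\Bigr\|_{L^2(\mu)}\le\frac{8\sqrt\Lambda}{\eta\sqrt J}.
\]
For $J=\lceil65\Lambda/(\eta q)^2\rceil$ this is less than $q$. So there is a realization in which every $P$ has $\psi_P(\phi_i)>0$ for some $i$, and hence $\edge(\phi_i,P)>2\epsilon-\eta$. Therefore $\log\mathsf N(2\epsilon-\eta)\le\log J=O((K+1)(n+1/\eta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $h(\rho)=\rho^2/\sqrt{\rho^2+1/\tau}$. Then $h(\rho)-z_\epsilon$ has the sign of $\tau-\tau^*$. Also, the distance $\tv(N(v,I_d),N(0,I_d))=2\Phi(\|v\|/2)-1$ equals $\epsilon$ when $\|v\|=z_\epsilon$.

Suppose that $\tau<\tau^*$. Choose $\rho'>\rho$ with $h(\rho')<z_\epsilon$, and draw $\theta\sim N(0,\rho'^2I_d/d)$. Then $\|\theta\|\ge\rho$ with probability tending to one. The posterior given $X^n$ is $N(\hat\theta,\sigma^2I_d)$, where $\sigma^2\le\rho'^2/d$ and $\|\hat\theta\|\to h(\rho')$ in probability.

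For any bet $f$ determined by $X^n$, the map $\theta\mapsto N(\theta,I_d)f$ is $1$-Lipschitz. By Gaussian concentration, it exceeds its posterior mean by $\zeta$ with posterior probability at most $e^{-\zeta^2d/(2\rho'^2)}$. That mean is $N(\hat\theta,(1+\sigma^2)I_d)f$, which by Pinsker's inequality is within $\sigma^2\sqrt d=o(1)$ of $N(\hat\theta,I_d)f$. Take $\zeta$ small and apply a union bound. With probability tending to one, all $n$ bets of Theorem~\ref{thm:exact} have edge below $\epsilon$. The average power is thus at most $\alpha+o(1)$, uniformly over valid tests. The constant test attains $\alpha$.

Suppose that $\tau>\tau^*$. Let $\bar X$ be the mean of the first $n-\lfloor\sqrt n\rfloor$ observations, and let $u=\bar X/\|\bar X\|$. The component of $\bar X$ along $\theta$ is $\|\theta\|+o_P(1)$. Its orthogonal part has squared norm $1/\tau+o_P(1)$. The laws of these errors do not depend on $\theta$, so $\langle u,\theta\rangle\ge h(\rho)-o_P(1)$ uniformly over $\|\theta\|\ge\rho$. The bet $\mathbf 1\{\langle u,x\rangle>h(\rho)/2\}$ therefore has edge at least $2\Phi(h(\rho)/2)-1-o_P(1)$, and the limit exceeds $\epsilon$. Proposition~\ref{prop:bet}, applied to the remaining $\lfloor\sqrt n\rfloor$ observations, gives power tending to one.
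\end{proof}

\end{document}
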